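# The Price of Representation in Language Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representative generation (Peale, Raman and Reingold, 2025) asks a generator to match the group proportions of its data to within $\alpha$. Dense generation (Kleinberg and Wei, 2025) asks it to produce a positive fraction of the target language. Both were proposed as protection against mode collapse. We show that they conflict, and we quantify the conflict for every countable class. Whenever representative generation in the limit is possible, it is possible with lower density $\alpha/(1+\alpha)$. If outputs may be correlated across steps, every density below $\alpha(1-e^{-1/\alpha})$ is possible. Both values are optimal. For disjoint groups there is a dichotomy. If the class violates the weak Angluin condition, two groups can already force these values. If it satisfies the condition, the optimal worst-case density as $\alpha\to0$ is asymptotic to $\sqrt{2\alpha/(k-1)}$ for $k$ groups, and to $(3\alpha^2)^{1/3}$ for arbitrarily many groups.

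## 1 Introduction

We expect the outputs of a generative model to be both correct and varied. Kleinberg and Mullainathan [KM24] formalized the first expectation as *generation in the limit*. An adversary enumerates an unknown language from a known countable class, and the generator must eventually output only unseen strings of that language. This is always possible, but a generator may succeed while using only a tiny part of the language.

The second expectation has been made quantitative in two ways. Peale, Raman and Reingold [PRR25] fix a collection of groups. They call a generator *$\alpha$-representative* if, at every step, it gives each group a probability within $\alpha$ of that group's share of the data. Kleinberg and Wei [KW25] order the strings by importance and measure *lower density*: the fraction of the first $n$ strings of the language that the generator produces before seeing them, for large $n$. Without representation, the optimal density is $1/2$ for deterministic generators [KW26a] and $1-1/e$ for randomized ones [CLS+26].

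Representation was introduced in part as a relaxation of breadth, so one might expect the two goals to be compatible. We ask:

> *How much of a language can a representative generator produce?*

**Representation Makes a Generator Slow.** Suppose an image generator has been shown a million cats, and is then shown the thousand most important pictures of rabbits. Rabbits make up at most 0.1% of its data. A representative generator must therefore go on drawing cats while the rabbits go by. Once rabbits are common enough to deserve its attention, the important ones are no longer new.

The only protection is the tolerance $\alpha$. A generator that knows rabbits are valid can spend its tolerance on them in advance. A generator that does not know this must wait. We show that these two situations lead to different powers of $\alpha$, and we identify the classes for which each one arises.

### 1.1 Main Contributions

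A generator in the sense of [PRR25] outputs a distribution at each step. We consider both independent draws from these distributions and draws that are correlated through a shared random seed.

**A Guarantee for All Collections of Groups.** Our first result assumes only that representative generation is possible. The groups may be infinite in number and may overlap.

**Theorem 1 (Informal Statement of Theorem 3).** *If a countable class can be generated in the limit with representation, then an $\alpha$-representative generator achieves density $\alpha/(1+\alpha)$ with independent draws. With correlated draws, every density below $\alpha(1-e^{-1/\alpha})$ is achievable.*

At $\alpha=1$ the representation constraint is vacuous, and these values become $1/2$ and $1-1/e$.

**Characterizing the Optimal Density.** We next determine when this guarantee can be improved. The answer depends on the *weak Angluin condition* (Definition 4), which holds for all finite classes and all identifiable classes.

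**Theorem 2 (Informal Statement of Theorem 4).** *For every countable class, the optimal density with independent draws, in the worst case over the order and the groups, is as follows. The symbol $\sim$ refers to $\alpha\to0$.*

| Groups | Weak Angluin condition holds | Condition fails |
|---|---|---|
| $k\ge 2$ disjoint groups | $\sim\sqrt{2\alpha/(k-1)}$ | $\alpha/(1+\alpha)$ |
| Any number of disjoint groups | $\sim(3\alpha^2)^{1/3}$ | $\alpha/(1+\alpha)$ |
| Overlapping groups | $\alpha/(1+\alpha)$ | $\alpha/(1+\alpha)$ |

*With correlated draws, $\alpha/(1+\alpha)$ is replaced by $\alpha(1-e^{-1/\alpha})$ and the other entries are unchanged.*

Every entry tends to zero with $\alpha$. For example, suppose the language is known to be $\mathbb N$, and the groups are the squares and the non-squares. Then no $\alpha$-representative generator guarantees density above $\sqrt{2\alpha}+\alpha$, and an exactly representative one guarantees no positive density.

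## 2 Related Works

**Representative Generation.** The model is due to [PRR25], who study when it is feasible and how many examples it requires. Charikar and Pabbaraju [CP25] study Pareto-optimal generation times in the same model. To our knowledge, the density of representative generators has not been studied.

**Language Generation with Breadth.** Kalavasis, Mehrotra and Velegkas [KMV24] and Charikar and Pabbaraju [CP24] use a weakening of Angluin's condition [Ang80] to characterize approximate breadth and exhaustive generation. We show that the same condition decides the exponent of $\alpha$ above. Like their impossibility proofs, our Lemma 5 follows Gold [Gol67] in imitating a sublanguage until the generator commits to it.

**Dense Generation.** The closest work is that of Kleinberg and Wei [KW25, KW26a] and of Cai, Li, Shen, Wang and Zhang [CLS+26]. Our Lemma 3 uses the chain of intersections from [KW26a] and the slowly growing, backtracking scope from [CLS+26]. The new ingredient is a system of levels, which accounts for strings that have been generated only with some probability. The value $\alpha/(1+\alpha)$ agrees with the benchmark $C/(C+1)$ for $C$ outputs per input noted in [KW26b]. Density has also been studied together with deadlines [GMDT26], bounded memory [KMSV26] and hallucination rates [PWZ26].

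**Online Matching.** The connection between density and online matching [KVV90] was made in [CLS+26]. The weights in Appendix A are the standard ones for online $b$-matching [KP00]. The allocation in Lemma 8 is an instance of Edmonds' greedy algorithm [Edm70].

## 3 Preliminaries

Let $\mathcal X$ be countably infinite, and let $\mathcal H=\{L_1,L_2,\dots\}$ be a nonempty countable class of infinite subsets of $\mathcal X$. We identify a hypothesis with its support and list finite classes with repetitions. The target language is $K=L_{i^\star}$. A *collection of groups* $\mathcal A$ is a countable family of subsets covering $\mathcal X$.

For a stream $x_1,x_2,\dots$, let $S_t=\{x_1,\dots,x_t\}$, and let $p_t$ be the uniform distribution on $S_t$. The stream *enumerates* $K$ if $\bigcup_tS_t=K$. We write $(s)_+=\max\{s,0\}$.

Following [KM24], an index $i\le t$ is *critical* at step $t$ if $S_t\subseteq L_i$, and $L_i\subseteq L_j$ for every $j<i$ with $S_t\subseteq L_j$. On any enumeration of $K$, the index $i^\star$ is critical from some step on, because every earlier language that does not contain $K$ is eventually contradicted. Every critical $i\ge i^\star$ satisfies $L_i\subseteq K$.

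### 3.1 Generators and Samplers

A *generator* is a map $\mathcal G:\mathcal X^\star\to\Delta\mathcal X$. We write $\mu_t=\mathcal G(x_{1:t})$.

**Definition 1 (Representative Generation [PRR25]).** A generator is *$\alpha$-representative* if $|\mu_t(A)-p_t(A)|\le\alpha$ for all streams, all $t$ and all $A\in\mathcal A$. It is *consistent in the limit* if, on every enumeration of every $K\in\mathcal H$, we have $\mu_t(K\setminus S_t)=1$ for all large $t$. We call it *$\alpha$-admissible* if it has both properties. The pair $(\mathcal H,\mathcal A)$ is *representatively generatable in the limit* if an $\alpha$-admissible generator exists for every $\alpha>0$.

Every countable class is representatively generatable in the limit with respect to every finite partition [PRR25, Corollaries 2 and 4].

**Definition 2 (Sampler).** A *sampler* for $\mathcal G$ outputs $y_t=Y(x_{1:t},\omega)$, where $\omega$ is a random seed and $y_t$ has law $\mathcal G(x_{1:t})$ for every fixed input. The *independent* sampler makes $y_1,y_2,\dots$ independent. The stream may depend on the generator and the sampler, but not on $\omega$.

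### 3.2 Density

An *order* is a listing of $\mathcal X$ as a sequence without repetitions. Let $K[n]$ be the first $n$ strings of $K$ in the order. Let $O=\{y_t:y_t\notin S_t\}$ be the set of strings generated before they are seen.

**Definition 3 (Optimal Density).** A generator and sampler *guarantee density $\rho$* if, on every enumeration of every $K\in\mathcal H$,
$$\liminf_{n\to\infty}\frac{|O\cap K[n]|}{n}\ge\rho\quad\text{almost surely.}$$
For a given order and collection of groups, the *optimal density* is the supremum of the densities guaranteed by $\alpha$-admissible generators. It has two versions: $\mathrm{ind}$, for the independent sampler, and $\mathrm{cor}$, where any sampler is allowed.

We write $\rho_{\rm all}(\mathcal H,\alpha)$ for the infimum of the optimal density over all orders and all $\mathcal A$ such that $(\mathcal H,\mathcal A)$ is representatively generatable in the limit. For $2\le k\le\infty$, we write $\rho_k(\mathcal H,\alpha)$ for the same infimum restricted to partitions into at most $k$ groups.

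The next lemma lets us work with expectations.

**Lemma 1.**

1. *Let $N_n$ count how many of the events $E_1,\dots,E_n$ occur. If $\operatorname{Var}N_n=O(n)$, then $(N_n-\mathbb EN_n)/n\to0$ almost surely.*
2. *Under independent sampling, the lower density of $O$ is almost surely $\liminf_n\frac1n\sum_{z\in K[n]}c(z)$, where*
$$c(z)=\Pr[z\in O]=1-\prod_{t:\,z\notin S_t}(1-\mu_t(z)).$$
3. *For any sampler, a guarantee of density $\rho$ implies $\liminf_n\mathbb E|O\cap K[n]|/n\ge\rho$.*

*Proof.* For (1), apply Chebyshev's inequality and the Borel–Cantelli lemma along $n=m^2$. Between consecutive squares, $N_n$ and $\mathbb EN_n$ change by $O(\sqrt n)$. For (2), the inequality $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$ shows that the events $z\notin O$ have nonpositive pairwise covariances, so (1) applies. Part (3) is Fatou's lemma. ∎

## 4 A Density Guarantee for All Collections of Groups

Define
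$$\varphi^{\rm ind}(\alpha)=\frac{\alpha}{1+\alpha},\qquad\varphi^{\rm cor}(\alpha)=\alpha\,(1-e^{-1/\alpha}).$$

**Theorem 3 (Dense Representative Generation).** *Let $(\mathcal H,\mathcal A)$ be representatively generatable in the limit. Fix any order and any $\alpha\in(0,1]$.*

1. *Some $\alpha$-admissible generator guarantees density $\varphi^{\rm ind}(\alpha)$ with the independent sampler.*
2. *For every $\rho<\varphi^{\rm cor}(\alpha)$, some $\alpha$-admissible generator and sampler guarantee density $\rho$.*

The generator is a mixture of two parts. The first provides representation while using almost none of the tolerance. The second has weight close to $\alpha$ and ignores the groups. We begin with the first.

**Lemma 2 (Vanishing Error).** *Under the hypothesis of Theorem 3, there is a generator with outputs $\nu_t$ that is consistent in the limit and satisfies*
$$\varepsilon_t:=\sup_{A\in\mathcal A}|\nu_t(A)-p_t(A)|\to0$$
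*on every enumeration of every $K\in\mathcal H$.*

*Proof.* Let $\mathrm{err}_t(L)$ be the infimum of $\sup_A|\nu(A)-p_t(A)|$ over distributions $\nu$ on $L\setminus S_t$. The hypothesis gives $\mathrm{err}_t(K)\to0$.

Let $i_t$ be the largest critical index $i$ with $\mathrm{err}_t(L_i)<1/i$. Choose $\nu_t$ on $L_{i_t}\setminus S_t$ with error at most $\mathrm{err}_t(L_{i_t})+1/t$. If there is no such index, set $\nu_t=p_t$.

For large $t$ the index $i^\star$ qualifies, so $S_t\subseteq L_{i_t}\subseteq K$. This gives consistency. Now fix $J$. For large $t$, no proper subset of $K$ among $L_1,\dots,L_J$ contains $S_t$. Hence $L_{i_t}=K$ or $i_t>J$, and so $\varepsilon_t\le\max\{\mathrm{err}_t(K),1/J\}+1/t$. ∎

The second part proposes strings, each of which is then output only with some probability. It can therefore be useful to propose a string several times. The *level* of a string is the number of times it has been proposed. When the adversary shows a string of level $j$, we respond with the earliest available strings of level at most $j$.

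**Lemma 3 (Proposals).** *Fix an order and an integer $M\ge1$. There is a deterministic rule that maps $x_{1:t}$ to a set $Z_t$ of $M$ unseen strings, with the following properties on every enumeration of every $K\in\mathcal H$.*

1. *The final level $\ell(z)=|\{t:z\in Z_t\}|$ of each string is finite, and $Z_t\subseteq K$ for all large $t$.*
2. *For every nonincreasing sequence $w(0),w(1),\dots$ tending to $0$,*
$$\sum_{z\in K[n]}\ \sum_{j<\ell(z)}w(j)\ \ge\ M\sum_{z\in K[n]}w(\ell(z))-o(n).\tag{1}$$

*Proof.* Identify $\mathcal X$ with $\{1,2,\dots\}$ through the order. Let $\ell_t(z)=|\{s<t:z\in Z_s\}|$, and let
$$I_t(m)=\bigcap\{L_i:i\le m,\ S_t\subseteq L_i\},$$
where an empty intersection is $\mathcal X$. A string $z$ is *touched* at step $t$ if $z\in S_t$ or $\ell_t(z)\ge1$. A language is *eliminated* at step $t$ if it contains $S_{t-1}$ but not $x_t$.

We maintain a *scope* $m_t$, starting from $m_0=0$. At step $t$, write $m=m_{t-1}$.

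- If some $L_i$ with $i\le m$ is eliminated, let $m_t$ be the least such $i$.
- Otherwise, if $I_t(m+1)$ is infinite and the first $2^{m+1}$ strings of $I_t(m)$ are touched, let $m_t=m+1$.
- Otherwise, let $m_t=m$.

Call $z$ *$j$-eligible* at step $t$ if all of the following hold:

- $z\notin S_t$;
- $\ell_t(z)\le j$ and $\ell_t(z)<z$;
- $z\in I_t(m_t)$ or $\ell_t(z)\ge1$.

Let $Z_t$ consist of the $M$ smallest $\ell_t(x_t)$-eligible strings.

**Step 1: An invariant.** We claim that $I_t(m_t)$ is infinite and that, for $1\le i\le m_t$, the first $2^i$ strings of $I_t(i-1)$ are touched.

In the first case of the update, $I_t(i)=I_{t-1}(i)$ for $i<m_t$, and $I_t(m_t)=I_{t-1}(m_t-1)$. In the other two cases, $I_t(i)=I_{t-1}(i)$ for $i\le m$, and the scope advances only if the additional requirements hold. The claim follows by induction.

In particular, infinitely many strings are eligible, so $Z_t$ is well defined. Also $\ell(z)\le z$ for every $z$, which implies $\min Z_t\to\infty$.

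**Step 2: Proposals are eventually valid.** We first show that $m_t\to\infty$. Suppose $\liminf_t m_t=m<\infty$. From some step on, $m_t\ge m$ and none of $L_1,\dots,L_{m+1}$ is eliminated. After that step the scope cannot return to $m$ from above, so $m_t=m$ for all large $t$.

The sets $I_t(m)$ and $I_t(m+1)$ are then constant. They contain every $S_t$, so they are infinite. An untouched $z\in I_t(m)$ is eligible and forces $\min Z_t\le z$. Hence every string of $I_t(m)$ is eventually touched, and the scope advances. This is a contradiction.

Once $m_t\ge i^\star$, we have $I_t(m_t)\subseteq K$. Thus only finitely many strings outside $K$ are ever proposed, and each is proposed finitely often. This proves the first property. Fix $t_0$ such that $m_t\ge i^\star$ and $Z_t\subseteq K$ for all $t\ge t_0$.

**Step 3: Few responses leave the prefix.** Fix $n$ and $j$. A *$j$-step* is a step $t\ge t_0$ at which a string of $K[n]$ with final level $j$ appears for the first time. Seen strings are never proposed, so $\ell_t(x_t)=j$ at such a step. Call a $j$-step *bad* if $Z_t\not\subseteq K[n]$. At a bad $j$-step, fewer than $M$ strings of $K[n]$ are $j$-eligible.

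Let $t<t_1<\dots<t_M$ be bad $j$-steps. At step $t$, the strings $x_{t_1},\dots,x_{t_M}$ are unseen and have level at most $j$. One of them, say $z$, is not $j$-eligible. So either $z\le j$, or $z$ is untouched at step $t$ and lies outside $I_t(m_t)$.

In the second case, let $i\le m_t$ be least with $z\notin I_t(i)$. Then $L_i$ contains $S_t$ but not $z$, so it is eliminated during $(t,t_M]$. If $i>i^\star$, then $z\in I_t(i-1)\subseteq K$, and the invariant gives $n>2^i$.

Thus $(t,t_M]$ contains either the first appearance of one of the strings $1,\dots,j$, or the elimination of some $L_i$ with $i\le\max\{i^\star,\log_2n\}$. Each of these events happens at most once. There are therefore at most $M(j+i^\star+\log_2n+1)$ bad $j$-steps.

**Step 4: Summing over levels.** The left side of (1) equals $\sum_t\sum_{z\in Z_t\cap K[n]}w(\ell_t(z))$. Each $j$-step that is not bad contributes at least $Mw(j)$ to this sum. Summing over $j<J$ for a fixed $J$, the left side is at least
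$$M\sum_{z\in K[n]}w(\ell(z))-Mn\,w(J)-O(\log n).$$
Since $w(J)\to0$, this proves (1). ∎

*Proof of Theorem 3(1).* Apply Lemma 3 with $M=1$, and write $Z_t=\{z_t\}$. Let $\beta_t=(\alpha-\varepsilon_t)_+$. If $\varepsilon_t>\alpha$, output $p_t$. Otherwise output
$$\mu_t=\beta_t\mathbf 1_{z_t}+(1-\beta_t)\nu_t.$$
Its error on any group is at most $\beta_t+\varepsilon_t=\alpha$. Lemmas 2 and 3 give consistency in the limit.

Fix $0<\beta<\alpha$. Since $\beta_t\to\alpha$, all but finitely many $z$ satisfy $c(z)\ge1-(1-\beta)^{\ell(z)}$. Let $C_n=\sum_{z\in K[n]}\big(1-(1-\beta)^{\ell(z)}\big)$. With $w(j)=\beta(1-\beta)^j$, inequality (1) reads
$$C_n\ge\beta(n-C_n)-o(n).$$
By Lemma 1, the density is at least $\beta/(1+\beta)$. The generator does not depend on $\beta$, so we may let $\beta\uparrow\alpha$. ∎

Part (2) uses Lemma 3 with large $M$, and rounds the proposals using shared randomness. We give its proof in Appendix A.

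## 5 Characterizing the Optimal Density

We now determine when Theorem 3 can be improved. The statement needs one condition on the class and one function of $\alpha$.

**Definition 4 (Weak Angluin Condition [KMV24, CP24]).** The class $\mathcal H$ satisfies the *weak Angluin condition* if every $K\in\mathcal H$ has a finite subset $F$ such that $K\setminus L$ is finite for every $L\in\mathcal H$ with $F\subseteq L\subseteq K$.

**Definition 5.** For $2\le k\le\infty$, let $\delta_k=\delta_k(\alpha)$ be the unique solution of
$$\sum_{1\le l<k}\Big(\delta_k-\frac{\alpha l}2\Big)_+^2=2\alpha.\tag{2}$$

The value $\delta_k$ is nonincreasing in $k$, and equals $\delta_\infty$ for all large $k$. We have $\delta_2=\sqrt{2\alpha}+\alpha/2$, and $\delta_k\sim\sqrt{2\alpha/(k-1)}$ for fixed finite $k$ as $\alpha\to0$. Comparing the sum with an integral gives
$$(3\alpha^2)^{1/3}\le\delta_\infty\le(3\alpha^2)^{1/3}+\alpha/2.$$

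**Theorem 4 (Characterization of the Optimal Density).** *Let $\mathcal H$ be any countable class, $\alpha\in(0,1]$, $2\le k\le\infty$, and $*\in\{\mathrm{ind},\mathrm{cor}\}$.*

1. *$\rho^*_{\rm all}(\mathcal H,\alpha)=\varphi^*(\alpha)$.*
2. *If $\mathcal H$ violates the weak Angluin condition, then $\rho^*_k(\mathcal H,\alpha)=\varphi^*(\alpha)$.*
3. *If $\mathcal H$ satisfies the condition and $\alpha\le1/50$, then*
$$\frac{\delta_k-5\alpha}{(1+\sqrt{\delta_k})^2}\ \le\ \rho^*_k(\mathcal H,\alpha)\ \le\ \delta_k+\frac\alpha2.$$
*In particular, $\rho^*_k(\mathcal H,\alpha)=(1+O(\alpha^{1/4}))\,\delta_k(\alpha)$, uniformly in $k$ and $\mathcal H$.*

Parts (1) and (2) follow from Theorem 3 together with Lemmas 6 and 5, respectively. Part (3) follows from Lemmas 7 and 8.

### 5.1 Barriers to Superlinear Density

Both barriers come from showing a block of strings while the generator can spend little more than $\alpha$ on it.

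**Lemma 4 (Showing a Block).** *Fix a generator, a finite stream $x_{1:T}$, a set $R$ of $N$ unseen strings, and $a\in(0,1]$. Suppose that whenever $x_{1:T}$ is extended by zero or more distinct strings of $R$, the generator puts mass at most $a$ on the unseen part of $R$. Then $R$ can be appended in some order so that, however the stream continues,*
$$\mathbb E|O\cap R|\le\sum_{t<T}\mu_t(R)+1+\varphi^*(a)N.$$
*Here $*=\mathrm{ind}$ for the independent sampler, and $*=\mathrm{cor}$ for any other fixed sampler.*

*Proof.* The first term accounts for the steps before $T$. It remains to bound the expected number $C$ of strings of $R$ generated while unseen in steps $T,\dots,T+N-1$.

**Independent sampler.** Let $r(z)$ be the probability that $z$ has not been drawn so far in these steps. After step $T+s$, show an unseen $z\in R$ with the largest $r(z)$, and call this value $\lambda_{s+1}$. Put $\lambda_0=1$.

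Just before the draw at step $T+s$, every unseen $z\in R$ has $r(z)\le\lambda_s$. That step therefore contributes at most $a\lambda_s$ to $C$. On the other hand, $C=\sum_{s=1}^N(1-\lambda_s)$. Hence $C\le a(1+N-C)$, which gives the bound.

**Arbitrary sampler.** Show $R$ in a uniformly random order, independent of $\omega$. Let $q_s\le a$ be the probability that $y_{T+s}$ is an unseen string of $R$ different from $y_T,\dots,y_{T+s-1}$.

Given $\omega$ and the first $s$ strings shown, the last string of the order is uniform among the remaining $N-s$. It is drawn for the first time at most once, so $\sum_sq_s/(N-s)\le1$. With $u=e^{-1/a}$, we obtain
$$\sum_{s=0}^{N-1}q_s\le uN+a\sum_{j=1}^N\Big(1-\frac{uN}j\Big)_+\le uN+1+aN\int_u^1\Big(1-\frac uv\Big)dv=1+a(1-u)N.$$
Some fixed order does at least as well for the adversary as the average. ∎

**Lemma 5 (Two Groups Suffice).** *If $\mathcal H$ violates the weak Angluin condition, there are an order and a partition into two groups for which the optimal density is at most $\varphi^*(\alpha)$, for every $\alpha\in(0,1]$.*

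*Proof.* Let $K$ witness the violation, and let
$$\mathcal L=\{L\in\mathcal H:L\subseteq K,\ |K\setminus L|=\infty\}.$$
Every finite subset of $K$ lies in a member of $\mathcal L$. List $\mathcal L$ as $L^{(1)},L^{(2)},\dots$, with each member appearing infinitely often.

We build the order in stages, using only strings not yet listed. Stage $j$ appends the following, in this order:

1. the first available string in a fixed enumeration of $\mathcal X$;
2. a string $b_j\in L^{(j)}$;
3. a block $R_j\subseteq K\setminus L^{(j)}$ that is $j$ times as large as everything listed before it.

The groups are $B=\{b_1,b_2,\dots\}$ and its complement. The set $B$ meets each member of $\mathcal L$ in an infinite set, and it avoids every $R_j$.

Fix an $\alpha$-admissible generator and a sampler. Let $\sigma$ be any finite stream in $K$, and let $\varepsilon>0$. Choose $L\in\mathcal L$ containing $\sigma$, and extend $\sigma$ to an enumeration of $L$ along which $p_t(B)\to1$. By consistency, $m=\sum_t\mu_t(\mathcal X\setminus L)$ is finite on this enumeration.

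Choose $j\ge1/\varepsilon$ with $L^{(j)}=L$ and $|R_j|\ge(m+1)/\varepsilon$. Then stop the enumeration at a step $T\ge|\sigma|$ such that
$$|S_T\setminus B|+|R_j|\le\varepsilon|S_T|.$$
While $R_j$ is shown, the empirical mass of $\mathcal X\setminus B$ stays at most $\varepsilon$. Lemma 4 therefore applies with $a=\min\{1,\alpha+\varepsilon\}$. For the prefix $K[n]$ that ends with $R_j$, it gives
$$\mathbb E|O\cap K[n]|\le(\varphi^*(a)+2\varepsilon)\,n.$$

Append the first unseen string of $K$, and repeat the construction with $\varepsilon\to0$. The resulting stream enumerates $K$, and Lemma 1(3) completes the proof. ∎

With overlapping groups, the same barrier appears even if the language is known.

**Lemma 6 (Overlapping Groups).** *For every $\mathcal H$ and every order, there is a collection $\mathcal A$ such that $(\mathcal H,\mathcal A)$ is representatively generatable in the limit and the optimal density is at most $\varphi^*(\alpha)$, for every $\alpha\in(0,1]$.*

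*Proof.* Fix $K\in\mathcal H$. Let $(i_j,l_j)_{j\ge1}$ list every pair of positive integers infinitely often, and choose distinct strings $b_j\in L_{i_j}\setminus K[2^j]$. At most $\log_2n$ of them lie in $K[n]$. List the infinitely many remaining strings of $\mathcal X$ as $f_1,f_2,\dots$. The cells
$$C_l=\{f_l\}\cup\{b_j:l_j=l\}$$
partition $\mathcal X$, and each cell meets each language in an infinite set. Let $\mathcal A$ consist of all finite unions of cells.

To generate with representation, take the largest critical index $i$, and move the mass $p_t(C_l)$ of each cell to an unseen string of $L_i\cap C_l$. If no index is critical, output $p_t$. This generator has error zero and is consistent in the limit.

Now consider any $\alpha$-admissible generator and any finite stream $x_{1:T}$ in $K$. Let
$$R=\{f_l\in K[n]:C_l\cap S_T=\emptyset\},$$
so that $|R|\ge n-\log_2n-T$. While $R$ is shown, the cells of its unseen strings form a group of empirical mass zero. Lemma 4 applies with $a=\alpha$ and gives
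$$\mathbb E|O\cap K[n]|\le\varphi^*(\alpha)n+\log_2n+2T+1.$$
Append the first unseen string of $K$, and repeat with $n/T\to\infty$. Lemma 1(3) completes the proof. ∎

### 5.2 Partitions under the Weak Angluin Condition

We first explain where (2) comes from. Suppose the adversary spends $T$ steps in one group, and then shows $uT$ important strings from a second group, where $u$ is small. The generator can place mass $\alpha T$ on those strings in advance. It can place about $u^2T/2$ more while their share of the data rises from $0$ to $u$. It therefore produces a fraction of about $\alpha/u+u/2$, which the adversary can make $\sqrt{2\alpha}$.

Each further group lets the adversary restart this delay. However, each further group also gives the generator its own tolerance. The two effects balance at about $\alpha^{-1/3}$ groups, which explains the exponent $2/3$.

**Lemma 7 (Upper Bound for Partitions).** *For every $\mathcal H$, every order, every $2\le k\le\infty$ and every $\alpha\in(0,1]$, there is a finite partition into at most $k$ groups for which the optimal density, with any sampler, is at most $\delta_k+\alpha/2$.*

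*Proof.* We may assume $k<\infty$, since $\delta_k=\delta_\infty$ for large $k$. Put $\gamma=\delta_k+\alpha/2$. For $1\le j<k$, put
$$\kappa_j=\min\{j,k-j\},\qquad u_j=(\gamma-\alpha\kappa_j)_+.$$
The $l$-th smallest $\kappa_j$ is $\lceil l/2\rceil\le(l+1)/2$. By (2), $\sum_ju_j^2\ge2\alpha$. In particular, $U=\sum_ju_j$ is positive.

Fix $K\in\mathcal H$. Let $A_0$ consist of $\mathcal X\setminus K$ and the strings whose rank in $K$ is a perfect square. Cut the rest of $K$ into consecutive blocks $R_1,R_2,\dots$, where $R_s$ contributes $\lfloor u_jT_s\rfloor$ strings to $A_j$ for each $1\le j<k$.

Stage $s$ of the enumeration shows the next $T_s$ strings of $K\cap A_0$. It then shows $R_s\cap A_1,\dots,R_s\cap A_{k-1}$ in turn. Choose $T_s\to\infty$ so quickly that the total length $\tau_s$ of the earlier stages satisfies $\tau_s\log T_s=o(T_s)$.

We drop the index $s$ and use $\mathbb E|O\cap R|\le\sum_t\mu_t(R\setminus S_t)$. There are three contributions.

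- The earlier stages contribute at most $\tau$.
- At the $i$-th step of the stage, for $i\le T$, we have $\mu_t(\mathcal X\setminus A_0)\le\alpha+\tau/i$. These steps contribute at most $\alpha T+o(T)$.
- Just after the $i$-th string of $R\cap A_j$ is shown, the unseen part of $R$ lies in $A_j\cup\dots\cup A_{k-1}$. This union has empirical mass at most $(i+\tau)/T$. It consists of $k-j$ groups, and its complement consists of $j$ groups. Its mass under $\mu_t$ is therefore at most $(i+\tau)/T+\alpha\kappa_j$.

Since $\alpha\kappa_ju_j=\gamma u_j-u_j^2$, we obtain
$$\frac{\mathbb E|O\cap R|}T\le\alpha+\sum_j\Big(\frac{u_j^2}2+\alpha\kappa_ju_j\Big)+o(1)=\alpha+\gamma U-\frac12\sum_ju_j^2+o(1)\le\gamma U+o(1).$$
The prefix of $K$ that ends with $R$ has $UT+o(T)$ strings, of which $o(T)$ lie outside $R$. Lemma 1(3) completes the proof. ∎

For $k=2$ and $K=\mathbb N$, this partition separates the squares from the non-squares, whatever $\alpha$ is. This proves the example in the introduction.

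**Lemma 8 (Lower Bound for Partitions).** *Let $\mathcal H$ satisfy the weak Angluin condition. Let $\mathcal A$ be a partition into at most $k$ groups, $2\le k\le\infty$, such that $(\mathcal H,\mathcal A)$ is representatively generatable in the limit. Let $0<\alpha\le1/50$ and $\delta=\delta_k-5\alpha$. For every order, some $\alpha$-admissible generator guarantees density $\delta/(1+\sqrt\delta)^2$ with the independent sampler.*

*Proof.* The bound on $\alpha$ ensures $5\alpha<\delta_k<1$. Put $\theta=\sqrt\delta/(1+\sqrt\delta)$.

**Step 1: Identifying the target up to finitely many strings.** Let $L'_t$ be the critical language of largest index. Let $\hat L_t$ be the first language that contains $S_t$ and has finite symmetric difference with $L'_t$. If no index is critical, let $\hat L_t=\mathcal X$.

For large $t$ we have $F\subseteq L'_t\subseteq K$, with $F$ as in Definition 4. So $\hat L_t$ is the first language that contains $S_t$ and differs finitely from $K$. Its index is eventually nondecreasing and at most $i^\star$. Thus $\hat L_t$ stabilizes to some $\hat L\supseteq K$ with $\hat L\setminus K$ finite.

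**Step 2: The generator.** Let
$$c_t(z)=1-\prod_{s<t,\ z\notin S_s}(1-\mu_s(z)).$$
A string $z$ is *open* at step $t$ if $z\in\hat L_t\setminus S_t$ and $c_t(z)<\theta$. A group is open if it contains an open string. We rank the open groups by their earliest open strings. Call step $t$ *regular* if every non-open group has $p_t(A)\le\alpha$, and
$$\sum_{A\text{ open}}(p_t(A)+\alpha)\ge1.$$

At a regular step, first give every group the mass $(p_t(A)-\alpha)_+$. Then go through the open groups by rank, raising the mass of each toward $p_t(A)+\alpha$, and stop when the total reaches $1$. Put the mass of each open group on its earliest open string. At any other step, output $p_t$.

This generator is $\alpha$-representative. Each completed raise adds at least $\alpha$, so every $\mu_t$ has finite support.

**Step 3: All late steps are regular.** The finite sets among $A\cap K$, for $A\in\mathcal A$, have bounded size. Otherwise, as in [PRR25], an enumeration could infinitely often exhaust such a set while it makes up more than half of the data. No $1/2$-admissible generator would then exist.

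Once $\hat L_t=\hat L$, only finitely many strings of $K$ are non-open at any given step. Every non-open group therefore meets $K$ in a finite set. Its empirical mass is $O(1/|S_t|)$, uniformly over such groups.

If infinitely many groups meet $K$, then infinitely many are open, and the sum in Step 2 is infinite. Otherwise the non-open groups have total mass $o(1)$, and the sum is at least $1+\alpha-o(1)$.

Fix $t_0$ such that every step $t\ge t_0$ is regular and has $\hat L_t=\hat L$. From $t_0$ on, the set of open strings can only shrink.

**Step 4: The mass on a prefix.** Let $P$ be a finite initial segment of the order, and let $t\ge t_0$. Let $\mathcal R_t$ be the set of groups with an open string in $P$, and write $p_t(\mathcal R_t)$ for their total empirical mass. These groups come first in the ranking. The mass that $\mu_t$ puts on open strings of $P$ is therefore
$$g_t=p_t(\mathcal R_t)+\min\Big\{\alpha|\mathcal R_t|,\ \sum_{A\notin\mathcal R_t}\min\{p_t(A),\alpha\}\Big\}.\tag{3}$$
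In particular, $g_t\ge\alpha$ whenever $\mathcal R_t\ne\emptyset$.

Step $t$ increases $\sum_{z\in P\cap\hat L}c_t(z)$ by at least $(1-\theta)g_t$. Hence $P$ eventually has no open strings. Taking $P\supseteq\hat L\setminus K$ proves consistency in the limit.

**Step 5: Density.** Choose $P$ with $P\cap K=K[n]$. Call $t\ge t_0$ a *loss step* if $x_{t+1}$ lies in $P$ and is open at step $t$. Let $\Lambda$ be the set of loss steps. In Appendix B we prove that
$$\sum_{t\ge t_0}g_t\ge\delta|\Lambda|-O(1),\tag{4}$$
where the constant does not depend on $n$.

Let $C_n=\sum_{z\in K[n]}c(z)$. Step 4 and (4) give
$$C_n\ge(1-\theta)\delta|\Lambda|-O(1).$$
Every $z\in K[n]\setminus S_{t_0}$ either first appears just after a loss step or has $c(z)\ge\theta$. Thus
$$C_n\ge\theta(n-|\Lambda|)-O(1).$$
Combining the two bounds,
$$n\le C_n\Big(\frac1\theta+\frac1{(1-\theta)\delta}\Big)+O(1)=C_n\,\frac{(1+\sqrt\delta)^2}\delta+O(1).$$
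Lemma 1(2) completes the proof. ∎

## 6 Discussion and Future Directions

A representative generator cannot neglect a group that is common in its data. For the same reason, it cannot respond quickly to a group that is still rare. We have measured the resulting loss of breadth for every countable class. We close with three directions.

**Representing the Corpus Instead of Each Output.** The conflict arises because each single output is compared with the whole history. For a finite partition and enumerations without repetition, it disappears if we compare the two histories instead.

To see this, run Lemma 3 with $M=1$ separately inside each group $A$, for the class of infinite sets $L\cap A$. At each step, output the proposal from the group of $x_t$, or $x_t$ itself if that group's class is empty. The outputs, counted with multiplicity, have exactly the group counts of the data. Groups that meet $K$ in a finite set are used finitely often, so the generator is consistent in the limit. Inequality (1) with $w(j)=\mathbf 1[j=0]$ gives density $1/2$. It would be interesting to extend this to overlapping groups.

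**Other Distances.** Peale, Raman and Reingold ask what changes under distances other than the supremum distance. Using all finite unions of cells as groups is the same as measuring error on a partition in total variation. Theorem 3 and Lemma 6 thus show that the worst-case density under total variation is $\varphi^*(\alpha)$, even for a known language. Under the supremum distance, a known language has density of order $\alpha^{2/3}$. We do not know the exponents for the $\ell_p$ distances in between.

**Exact and Instance-Optimal Values.** Parts (1) and (2) of Theorem 4 are exact for every $\alpha$, whereas part (3) is sharp only as $\alpha\to0$. Its exact value at a fixed $\alpha$ remains open. So does a characterization of the optimal density for a given order and a given collection of groups.

## A Proof of Theorem 3(2)

Fix $0<\beta<\gamma<\gamma'<\alpha$ with $\beta$ rational. Fix positive integers $D,M,Q$ with $M/Q=\beta$. Take the proposals $Z_t$ of Lemma 3, the distributions $\nu_t$ of Lemma 2, and $\beta_t=(\alpha-\varepsilon_t)_+$.

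**The sampler.** The seed contains independent variables $U_z$, uniform on $\{1,\dots,Q\}$, and $V_t$, uniform on $[0,1]$. It also contains independent randomness for all other draws. A string $z$ is *selected* at its $U_z$-th proposal, if there is one. Step $t$ is *free* if $V_t<\beta_t$.

Cut time into batches of $D$ steps. The free steps of each batch are assigned, one by one, to the strings selected in the previous batch. A free step outputs its assigned string if it has one and that string is still unseen. Every other step draws from $\nu_t$, or from $p_t$ if $\varepsilon_t>\alpha$. Let $\mathcal G(x_{1:t})$ be the law of the output.

If $\varepsilon_t\le\alpha$, this law is a mixture that gives weight $1-\beta_t$ to $\nu_t$. Hence $\mathcal G$ is $\alpha$-representative. An assigned string was proposed within the last $2D$ steps, so $\mathcal G$ is also consistent in the limit.

**The probability of generating a string.** Call a batch *good* if at most $\gamma D$ strings are selected in it and the next batch has at least $\gamma D$ free steps. Let $E_z$ be the event that $U_z\le\ell(z)-2D$ and that $z$ is selected in a good batch. On this event, $z$ is proposed at least $2D$ more times after its selection, so it stays unseen throughout the next batch. Thus $E_z$ implies $z\in O$.

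Condition on a value $U_z\le\ell(z)-2D$, which determines the batch. The number of other strings selected in that batch is a sum of independent indicators with mean at most $MD/Q=\beta D$. The number of free steps in the next batch is also a sum of independent indicators. Its mean is at least $\gamma'D$ for all but finitely many batches.

By Chebyshev's inequality, the batch fails to be good with probability at most $\eta(D)$, where $\eta(D)\to0$ as $D\to\infty$ and $\eta$ does not depend on $M$ or $Q$. For all but finitely many $z$, therefore,
$$\Pr[E_z]\ge\frac{\min\{\ell(z),Q\}}Q-\frac{2D}Q-\eta(D).$$

Only the first $Q$ proposals of a string can select it, and each batch contains $MD$ proposals. Hence each $E_z$ depends on boundedly many of the variables $U_{z'}$ and $V_t$, and each variable affects boundedly many events. It follows that $\sum_{z\in K[n]}\mathbf 1[E_z]$ has variance $O(n)$, so Lemma 1(1) applies.

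**Summing over the prefix.** Let $\lambda=1+1/M$ and $w(j)=(1-\lambda^{j-Q})_+$. Summing a geometric series shows that, for every integer $\ell\ge0$,
$$\min\{\ell,Q\}=M(1-\lambda^{-Q})+\sum_{j<\ell}w(j)-Mw(\ell).$$
By (1),
$$\sum_{z\in K[n]}\min\{\ell(z),Q\}\ge nM(1-\lambda^{-Q})-o(n).$$
The sampler therefore guarantees density
$$\beta\Big(1-(1+1/M)^{-M/\beta}\Big)-\frac{2D}Q-\eta(D).$$
Let $M,Q\to\infty$ with $M/Q=\beta$, then let $D\to\infty$, and finally let $\beta\uparrow\alpha$. The guarantee tends to $\alpha(1-e^{-1/\alpha})$. ∎

## B Proof of Inequality (4)

We keep the notation of Lemma 8. Assume $\Lambda\neq\emptyset$, and let $T$ be the last loss step. If $\alpha T<1$, then $|\Lambda|<1/\alpha$ and there is nothing to prove. So assume $\alpha T\ge1$.

For $t\in\Lambda$, let $A(t)\in\mathcal R_t$ be the group of $x_{t+1}$, and let $s(t)=|S_t\cap A(t)|$. We use three facts:

- Loss steps in the same group have distinct values of $s(t)$.
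- For $t\le T$ and every group $A$, we have $p_t(A)\ge|S_t\cap A|/T$.
- The sets $\mathcal R_t$ are nonincreasing in $t$.

Define
$$\Lambda(y)=\{t\in\Lambda:g_t\le y\},\qquad\Phi(y)=\sum_{1\le l<k}\Big(y-\frac{\alpha l}2\Big)_+.$$
We will show that
$$|\Lambda(y)|\le T\,\Phi(y+4\alpha)\qquad\text{for }0\le y<1.\tag{5}$$

**Two rankings.** Assume $\Lambda(y)\ne\emptyset$, and let $\mathcal B=\{A(t):t\in\Lambda(y)\}$, a finite set. At the first step $t\in\Lambda(y)$, we have $\mathcal B\subseteq\mathcal R_t$ and $p_t(\mathcal R_t)\le y<1$. So $\mathcal B$ omits some group, and $|\mathcal B|\le k-1$.

Let $r_1$ rank $\mathcal B$ by the last step of each group in $\Lambda(y)$, latest first. For every $t\in\Lambda(y)$, we then have $|\mathcal R_t|\ge r_1(A(t))$.

Let $r_2$ rank $\mathcal B$ by the first step at which $|S_t\cap A|\ge\alpha T$, earliest first. Groups that never reach this size come last. If $t\in\Lambda(y)$ and $s(t)\ge\alpha T$, then at least $r_2(A(t))-1$ other groups have empirical mass at least $\alpha$ at step $t$.

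Put $r=\min\{r_1,r_2\}$. At most $2j$ groups have $r\le j$, so the $l$-th smallest value of $r$ is at least $l/2$.

**Ordinary steps.** Call $t\in\Lambda(y)$ *ordinary* if
$$\frac{s(t)}T+\alpha\big(r(A(t))-1\big)\le y.$$
Since $1\le\alpha T$, a group $A$ has at most $T(y+2\alpha-\alpha r(A))_+$ ordinary steps. The total number of ordinary steps is therefore at most $T\,\Phi(y+2\alpha)$.

**Exceptional steps.** Call the other steps of $\Lambda(y)$ *exceptional*. If the minimum in (3) is attained by its first term, then $g_t\ge s(t)/T+\alpha r_1(A(t))$, so $t$ is ordinary. If it is attained by the second term, then
$$g_t\ge p_t(A(t))+\sum_{A\ne A(t)}\min\{p_t(A),\alpha\}.$$
When $s(t)\ge\alpha T$, this is at least $s(t)/T+\alpha(r_2(A(t))-1)$, and again $t$ is ordinary. Every exceptional step thus satisfies
$$s(t)<\alpha T\qquad\text{and}\qquad\sum_A\min\{p_t(A),\alpha\}\le y.$$

By the first inequality, each group has at most $\lceil\alpha T\rceil\le2\alpha T$ exceptional steps. Now let $t$ be the last exceptional step. The number of earlier exceptional steps in a group $A$ is at most
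$$\min\{|S_t\cap A|,\,2\alpha T\}\le2T\min\{p_t(A),\alpha\}.$$
By the second inequality, there are at most $2Ty+1$ exceptional steps in all. Combining the two bounds, their number is at most
$$2\alpha T\min\{k-1,\ y/\alpha+1\}\le T\big(\Phi(y+4\alpha)-\Phi(y+2\alpha)\big).$$
The last inequality holds because each term of $\Phi$ with $l\le2y/\alpha+4$ increases by $2\alpha$. Adding the ordinary steps proves (5).

**Integrating.** Let $\gamma=\delta_k-4\alpha\in(0,1)$. By (5) and (2),
$$\sum_{t\in\Lambda}(\gamma-g_t)_+=\int_0^\gamma|\Lambda(y)|\,dy\le T\int_0^{\delta_k}\Phi(y)\,dy=\alpha T.$$
Every step $t_0\le t\le T$ has $\mathcal R_t\ne\emptyset$, and hence $g_t\ge\alpha$. Treating the loss steps and the other steps separately,
$$\sum_{t=t_0}^Tg_t\ \ge\ \big(\gamma|\Lambda|-\alpha T\big)+\alpha\big(T-t_0-|\Lambda|\big)\ =\ (\delta_k-5\alpha)|\Lambda|-\alpha t_0.$$
This is (4). ∎
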